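# Exact minimax constants for first-order stochastic convex optimization under the Tsybakov noise condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an $L$-Lipschitz convex function on a subset of $\mathbb R^d$ grows at least like $\mu\|x-x^*\|^\kappa$ away from its minimizer, and that we see $T$ stochastic subgradients of variance at most $\sigma^2$. The minimax errors are known up to constant factors. We determine the constants. For $\kappa\ge2$, the minimax function-error and point-error are asymptotic to
$$\mu\Big(\frac{\kappa v}{(\kappa-1)\mu^2T}\Big)^{\frac{\kappa}{2\kappa-2}}\qquad\text{and}\qquad\Big(\frac{v}{(\kappa-1)\mu^2T}\Big)^{\frac1{2\kappa-2}},$$
where $v=\sigma^2$ if $1\ll d\ll\sqrt T$, and $v=\sigma^2+L^2$ if $d\gg T\log T$. For $1<\kappa<2$ the same formulas hold in the limit where the noise is spread over many directions. Some such condition is necessary: without it, the low-dimensional formulas fail by a factor exponential in $1/(\kappa-1)$ as $\kappa\to1$.

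## 1 Introduction and problem setup

Let $S\subset\mathbb R^d$ be a compact convex set of Euclidean diameter at most $1$. For $\kappa>1$ and $\lambda,L>0$, let $\mathcal F^\kappa$ consist of the $L$-Lipschitz convex functions on $S$ whose minimizer $x^*$ satisfies
$$\Delta(x):=f(x)-f(x^*)\ \ge\ \mu\|x-x^*\|^\kappa\quad\text{for all }x\in S,\qquad \mu:=\lambda/2 .$$
This is the optimization analogue of the Tsybakov noise condition (TNC).

At a query $x\in S$, a stochastic first-order oracle returns a fresh draw $(\hat f,\hat g)$ from a law attached to $x$. The value $\hat f$ has mean $f(x)$ and variance at most $\sigma^2$. The vector $\hat g$ has mean $g(x)\in\partial f(x)$ with $\|g(x)\|\le L$, and
$$\operatorname{tr}\operatorname{Cov}(\hat g)\le\sigma^2,\qquad \operatorname{Cov}(\hat g)\preceq\tau^2I .$$
Here $0<\tau\le\sigma$. The choice $\tau=\sigma$ is the usual bounded-variance model. A small $\tau$ says that no single direction carries much of the noise.

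A method $M$, possibly randomized, knows $S$ and the parameters. It makes $T$ queries and returns $\hat x_T\in S$. The minimax *function-error* and *point-error* are
$$\epsilon_T^*=\sup_S\inf_M\sup_{f,O}\mathbb E\,\Delta(\hat x_T),\qquad \rho_T^*=\sup_S\inf_M\sup_{f,O}\mathbb E\|\hat x_T-x^*\|,$$
where $f$ ranges over $\mathcal F^\kappa$ and $O$ over oracles.

The main theorem of Ramdas and Singh [RS13] gives the orders $T^{-\kappa/(2\kappa-2)}$ and $T^{-1/(2\kappa-2)}$ for these errors. Their upper bound is proved with high probability, for bounded stochastic gradients, and loses a power of $\log\log T$. It leaves open whether the rescaled errors converge, and to what. Define
$$\mathsf e_T(v)=\mu\Big(\frac{\kappa v}{(\kappa-1)\mu^2T}\Big)^{\frac{\kappa}{2\kappa-2}},\qquad \mathsf r_T(v)=\Big(\frac{v}{(\kappa-1)\mu^2T}\Big)^{\frac1{2\kappa-2}} .$$
We fix $\kappa,\lambda,L,\sigma,\tau$ and let $T\to\infty$, with $d=d_T$ in one of two regimes.

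- **(L)** $d\to\infty$, however slowly, and $d/\sqrt T\to0$. Here we put $v=\sigma^2$.
- **(H)** $d/(T\log T)\to\infty$. Here we put $v=\sigma^2+L^2$.

**Theorem 1.** *In either regime, consider the ratios $\epsilon_T^*/\mathsf e_T(v)$ and $\rho_T^*/\mathsf r_T(v)$.*

*(a) If $\kappa\ge2$, both ratios converge to $1$, for every $\tau\in(0,\sigma]$.*

*(b) If $1<\kappa<2$, both ratios have lower limit at least $1$ and finite upper limit, for every $\tau$. The upper limits tend to $1$ as $\tau\to0$.*

*(c) In regime (L) with $\tau=\sigma$, both lower limits are at least $e^{0.04/(\kappa-1)}$ for all $\kappa$ sufficiently close to $1$.*

For quadratic growth this gives $\epsilon_T^*\sim4v/(\lambda T)$. On $\lambda$-strongly convex functions, weighted averaging achieves $2(\sigma^2+L^2)/(\lambda(T+1))$ [LSB12]. So in regime (H), the minimax error under quadratic growth is asymptotically at least twice that under strong convexity, although the orders agree.

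Work on the stochastic problem has concentrated on restart schemes and on adapting to unknown growth [HK11, JN14, ZCDL16, XLY17]. Those upper bounds match the lower bounds up to constant or logarithmic factors.

Exact constants are known for *noiseless* oracles. Drori and Teboulle [DT16] treat Lipschitz convex functions without growth. The closest result is that of Wang [W25], who builds zero-chain functions obeying an error bound and shows that Polyak steps are exactly minimax for the point-error. The Polyak recursion has asymptotics $\mathsf r_T(L^2)$, so the noiseless version of our point-error formula belongs to that work.

With noise and without growth, van Parys [vP26] finds the optimal exponent of the failure probability at a fixed accuracy. Marsden et al. [MOSZ25] use cutting planes to remove the polynomial dependence on $L$. They lose logarithmic factors for isotropic noise, and a further factor $d$ for bounded variance. To our knowledge, the leading constant of the expected error over $\mathcal F^\kappa$ was not known for any $\kappa$ when $\sigma>0$.

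### 1.1 Summary of contributions

- We prove lower bounds with the constants above for all randomized methods, all $\kappa>1$ and all $\tau>0$. One construction covers both errors and both regimes.
- We give a method that attains these constants under second-moment assumptions only.
- We show that noise concentrated in one direction makes the problem much harder when $\kappa$ is near $1$. The stochastic constants therefore cannot always be read off from the noiseless ones.

## 2 From the TNC to the cost of reaching a radius

Write $\beta=\kappa-1$ and $s=(v/(\mu^2T))^{1/(2\beta)}$. Replace $S$ by $S/s$ and $f$ by $f(s\,\cdot)/(\mu s^\kappa)$. This multiplies gradients by $\sqrt{T/v}$. Rename $L/\sqrt v,\ \sigma/\sqrt v,\ \tau/\sqrt v$ as $L,\sigma,\tau$. The assumptions become
$$\Delta(x)\ge\|x-x^*\|^\kappa,\quad \|g\|^2\le L^2T,\quad \operatorname{tr}\operatorname{Cov}(\hat g)\le\sigma^2T,\quad \operatorname{Cov}(\hat g)\preceq\tau^2TI,\tag{1}$$
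with $\sigma=1$ in regime (L) and $\sigma^2+L^2=1$ in regime (H). The diameter may now be as large as $1/s\to\infty$, and function values may have variance $\sigma^2T/s^2$. **We use these units from here on.**

Define
$$\mathsf t(r)=\int_{r^2}^\infty u^{-\kappa}\,du=\frac{r^{-2\beta}}{\beta},\qquad r_{\rm pt}=\beta^{-1/(2\beta)},\qquad r_{\rm fn}=(\kappa/\beta)^{1/(2\beta)} .$$
In the new units $\mathsf r_T(v)$ is $r_{\rm pt}$ and $\mathsf e_T(v)$ is $r_{\rm fn}^\kappa$. These radii solve
$$\mathsf t(r_{\rm pt})=1,\qquad \mathsf t(r_{\rm fn})+r_{\rm fn}^{-2\beta}=1.\tag{2}$$

### 2.1 Where the constants come from

This subsection is only motivation. At distance $r$ from $x^*$, a well-tuned gradient step with second moment $T$ lowers $r^2$ by $r^{2\kappa}/T$ on average. Reaching radius $r$ should thus take a fraction $\mathsf t(r)$ of the budget. From there, averaging for a further fraction $r^{-2\beta}$ gives function-error $r^\kappa$. Equations (2) say that the whole budget has been spent.

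## 3 Lower bounds using hidden directions

**Theorem 2.** *In either regime, for every $\kappa>1$ and $\tau>0$, we have $\liminf\rho_T^*\ge r_{\rm pt}$ and $\liminf\epsilon_T^*\ge r_{\rm fn}^\kappa$.*

We write $x^*$ as a combination of many random orthonormal vectors, which must be discovered block by block. The oracle stays silent on most queries when the noise is large. Chains of hidden vectors go back to [NY83], and random silence is used in [ACD+23].

The difficulty is that a query at which the term $\|x-x^*\|^\kappa$ is active would reveal $x^*$. We cover this term by convex functions that do not depend on undiscovered vectors near the queries, and that cost nothing in the leading constant. They play a role similar to the wall function of [BJL+19].

### 3.1 Proof of Theorem 2

**Parameters.** Fix radii $r_1>\dots>r_J>r_{J+1}=0$ and $\gamma\in(0,1)$. Put
$$h_j=r_j^\kappa+(J+1)\gamma,\qquad w_j=(r_j^2-r_{j+1}^2)/h_j^2,\qquad k=\lceil\sigma^2/\tau^2\rceil .$$
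Let $\Lambda^2=\sqrt d$ in regime (L) and $\Lambda^2=L^2T$ in regime (H). In both cases $\Lambda\to\infty$, $\Lambda^2\le L^2T$ for large $T$, and
$$\Lambda^2\log\Lambda=o(d),\qquad p:=\frac{\Lambda^2}{\Lambda^2+\sigma^2T}\sim\frac{\Lambda^2}{T}.$$
With $C_0=\kappa(3r_1+r_1^2/r_J)^{\beta}(1+r_1/r_J)$, set
$$\ell=\sqrt k\,(\Lambda-C_0),\qquad n_j=\lfloor w_j\ell^2/k\rfloor\sim w_j\Lambda^2,\qquad \delta=\alpha/\ell,$$
where $\alpha>0$ is a small constant.

Draw a uniformly random labelled orthonormal family $E$. It is divided into sets $E_{j,c}$ of size $n_j$, for *blocks* $j\le J$ and *chains* $c\le k$. Write $E_j=\bigcup_cE_{j,c}$, and use $E_{\ge j}$, $E_{>j}$, $E_{\le j}$, $E_{<j}$ for the corresponding unions of blocks.

For $e\in E_j$ let $a_e=((r_j^2-r_{j+1}^2)/(kn_j))^{1/2}$, so that $\ell a_e\ge h_j$. Let $S$ be the ball of radius $r_1$ about the origin, and put
$$x^*=\sum_{e\in E}a_ee,\qquad z_j=\sum_{e\in E_{<j}}a_ee,\qquad x_e=\langle x,e\rangle .$$
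We say that $x$ is *blind* to $e$ if $|x_e|\le\delta$.

**The function.** With all sums over $e\in E_{\ge j}$, define for $j\le J$
$$N_j(x)=\min_{0\le b_e\le a_e}\Big\{\Big(\big\|x-z_j-\textstyle\sum b_ee\big\|^2+r_j^2\Big)^{1/2}+\dfrac{\delta}{r_J}\sum b_e\Big\}+\dfrac1{r_J}\sum a_e(-x_e-\delta)_+ .$$
Put $N_{J+1}(x)=\|x-x^*\|$. The minimizing $b$ is unique by strict convexity. We select subgradients by differentiating in $x$ at this $b$, taking zero at kinks.

**Lemma 1.** *Each $N_j$ is convex and at least $r_j$. On $S$, the selected subgradients of $N_j^\kappa$ have norm at most $C_0$. Moreover, with $C$ depending only on $\kappa$ and the radii:*

1. *$N_j(x^*)\le r_j+C\alpha$.*
2. *$N_i\le N_j+C\alpha$ whenever $j<i\le J+1$.*
3. *Deleting from the sums any vectors to which $x$ is blind changes neither $N_j(x)$ nor its selected subgradient.*

*Proof.* Partial minimization preserves convexity. The two parts of $N_j$ have Lipschitz constants at most $1$ and $r_1/r_J$. Taking $b=0$ gives $N_j\le3r_1+r_1^2/r_J$ on $S$. This proves the bound $C_0$.

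Since $|E|\le\ell^2\sum_jw_j$, we have $\delta\sum_ea_e\le\delta r_1\sqrt{|E|}\le C\alpha$. Claim 1 follows by taking $b_e=a_e$.

For claim 2, take the minimizing $b$ for $N_j(x)$ and use its restriction in $N_i(x)$. Checking the cases $x_e<0$, $x_e\in[0,a_e]$ and $x_e>a_e$ gives
$$(x_e-a_e)^2\le(x_e-b_e)^2+a_e^2+2a_e(-x_e)_+ .$$
Sum this over $E_{\ge j}\setminus E_{\ge i}$, where $\sum a_e^2=r_j^2-r_i^2$, and put $Y=\sum a_e(-x_e)_+$ over the same set. If $X$ is the quantity under the square root in $N_j$, the one in $N_i$ is at most $X+2Y$. Now use $\sqrt{X+2Y}\le\sqrt X+Y/r_J$ and $(-x_e)_+\le(-x_e-\delta)_++\delta$.

For claim 3, suppose $|x_e|\le\delta$. The square root is at least $r_J$, so the derivative of the braces in $b_e$ is positive when $b_e>0$. Hence the minimizer has $b_e=0$. The hinge term for $e$ and its selected derivative also vanish. ∎

For $e\in E_j$ define the *piece*
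$$\phi_e(x)=N_j(x)^\kappa-\ell x_e+(J+1-j)\gamma,$$
and let
$$f_c(x)=\max\Big\{\|x-x^*\|^\kappa,\ \max_{j}\max_{e\in E_{j,c}}\phi_e(x)\Big\},\qquad f=\frac1k\sum_{c=1}^kf_c .$$
Ties are broken by a fixed order of the labels, and $g_c(x)$ is the subgradient of the selected term.

Take $\alpha$ small enough compared with $\gamma$. Claim 1 and $\ell a_e\ge h_j$ give $\phi_e(x^*)\le0$. So $f(x^*)=0$ and $f(x)\ge\|x-x^*\|^\kappa$. Since the $N_j$ are bounded on $S$, claim 2 gives the following priority rule.

> **(P)** If $x\in S$ is blind to all of $E_{>j}$ and to some $e\in E_{j,c}$, then $f_c$ selects at $x$ a piece from $E_{\le j}$.

Indeed, $\phi_e(x)$ exceeds every later piece, and also $\|x-x^*\|^\kappa$, by at least $\gamma-O(\alpha)$.

**The oracle.** At time $t$, draw independent Bernoulli$(p)$ variables $\chi_{t,c}$ and return
$$\frac1{kp}\sum_c\chi_{t,c}\,\big(f_c(x_t),g_c(x_t)\big).$$
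Let $A$ be the matrix with columns $g_c(x)$. Each column is within $C_0$ of either $0$ or $-\ell e$, with $e$ in chain $c$. Therefore $\|A\|_{\rm op}\le\ell+C_0\sqrt k=\sqrt k\Lambda$.

The mean gradient $A\mathbf 1/k$ thus has norm at most $\Lambda$ everywhere on $S$, so $f$ is $\Lambda$-Lipschitz. The covariance $\frac{1-p}{pk^2}AA^\top$ has rank at most $k$ and norm at most $\sigma^2T/k$. Hence (1) holds. Finally $0\le f_c\le2r_1\sqrt k\Lambda$, so the function value has variance at most $4r_1^2\sigma^2T=o(\sigma^2T/s^2)$.

**What the method can learn.** Let $t_j=\lfloor(1-\gamma)T\sum_{i\le j}w_i\rfloor$, and call $(t_{j-1},t_j]$ *window $j$*. Treat $\hat x_T$ as query $T+1$, and assume $T+1\le t_J$.

We have $p(t_j-t_{j-1})\sim(1-\gamma)n_j$. By Chebyshev's inequality, with probability $1-o(1)$, every chain $c$ has $\chi_{t,c}=1$ fewer than $n_j$ times in window $j$, for every $j$. Condition on such values of $\chi$ and on the method's internal randomness. We use three terms.

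- A time $t\le T+1$ is *live* if some $\chi_{t,c}=1$ or if $t=T+1$. There are $O(\Lambda^2)$ live times.
- A vector $e\in E_{j,c}$ is *exposed* at time $t$ if $\chi_{t,c}=1$ and $f_c$ selects $\phi_e$ at $x_t$.
- A vector $e\in E_j$ is *hidden* at time $t$ if $t\le t_j$ and it was not exposed before $t$.

**Lemma 2.** *With probability $1-o(1)$, the following holds at every live time $t$. The query $x_t$ is blind to every hidden vector. If $t$ lies in window $i$, the hidden vectors include all of $E_{>i}$ and at least one vector of each $E_{i,c}$.*

*Proof.* For $e\in E_j$, define the *$e$-run* by running the method with the same $\chi$ against modified functions. We delete the term $\|x-x^*\|^\kappa$ and the pieces indexed by $\{e\}\cup E_{>j}$. We also delete those vectors from the sums in $N_1,\dots,N_j$.

The $e$-run is determined by the remaining vectors. Given these, $e$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. So any given query of the $e$-run fails to be blind to $e$ with probability at most $2\exp(-d\delta^2/(4r_1^2))$. There are $O(\Lambda^4)$ pairs of a vector and a live time, and $d\delta^2/\log\Lambda\to\infty$. Hence, with probability $1-o(1)$, every $e$-run is blind to $e$ at every live time.

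On this event we argue by induction over live times $t$. By the induction hypothesis and (P), each $f_c$ selected a piece from $E_{\le i}$ at every earlier live time in window $i$. So no vector has been exposed before its own window. Window $i$ exposes fewer than $n_i$ vectors of each chain. This proves the last assertion at time $t$.

Now let $e\in E_j$ be hidden at $t$. Every earlier live query was blind to $\{e\}\cup E_{>j}$. At such a query, claim 3 of Lemma 1 shows that all undeleted pieces keep their values and subgradients after the modification. Every chain that contributed to the response selected an undeleted piece, because $e$ was not exposed. At times that are not live, the response is zero.

The true run therefore agrees with the $e$-run up to and including the query $x_t$. So $x_t$ is blind to $e$. ∎

**Conclusion.** On the event of Lemma 2, $\hat x_T$ is blind to a vector of each $E_{J,c}$. Hence $f(\hat x_T)\ge r_J^\kappa-\alpha+\gamma\ge r_J^\kappa$. If moreover $T+1\le t_{J-1}$, then $\hat x_T$ is blind to all of $E_J$, and $\|\hat x_T-x^*\|\ge r_J(1-\alpha/h_J)$.

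Fix $r_J$. Take $r_1$ large, then the partition of $[r_J,r_1]$ fine, then $\gamma$ small. This brings $\sum_{j<J}w_j$ arbitrarily close to $\mathsf t(r_J)$, and $w_J$ arbitrarily close to $r_J^{-2\beta}$. By (2), for large $T$ we can therefore arrange $T+1\le t_J$ whenever $r_J<r_{\rm fn}$, and $T+1\le t_{J-1}$ whenever $r_J<r_{\rm pt}$.

The worst-case error is at least its average over $E$. Letting $\alpha\to0$, and then letting $r_J$ increase to the relevant radius, proves Theorem 2. ∎

*Remark.* In [RS13] the supremum over oracles stands outside the infimum, so the oracle must be a fixed rule applied to $f$. Theorem 2 also holds in that order. Add to $f$ a constant in $[0,1]$ that encodes $E$, and add Gaussian noise of variance $\sigma^2T/(2s^2)$ to the function values. Then $f$ determines the oracle, while the constant changes the law of the transcript by only $O(s)$ in total variation. The oracle of Section 3.2 is already such a rule, and upper bounds carry over directly.

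### 3.2 Lower bounds for concentrated noise

We prove Theorem 1(c). The example is a noisy bisection problem on a segment, which embeds in every $\mathbb R^d$. The argument combines a strong converse with a change of measure, both standard tools in channel coding. Here $\sigma=\tau=1$, and $o(1)$ refers to $\beta\to0$, uniformly in $T$ and in the method.

Put $J=20$ and $m=\lceil e^{0.1/\beta}\rceil$. For $0\le j\le J$, define lengths $D_j=m^{J-j}D_J$ and slopes $s_j=\kappa D_j^\beta$, with $D_J$ chosen so that $s_J^2=2/\beta$. Then
$$D_J\ge e^{-1}2^{1/(2\beta)}r_{\rm pt},\qquad \beta s_j^2=(2+o(1))e^{0.2(J-j)} .\tag{3}$$

Let $x^*$ be uniform on $S=[0,D_0]$. Let $I_j$ be the cell containing $x^*$ in the regular partition of $S$ into intervals of length $D_j$. Set $f(x^*)=0$, and give $f$ the slope $s_j\operatorname{sign}(x-x^*)$ at $x$, where $j$ is the largest index with $x\in I_j$. This slope is nondecreasing in $x$ and has magnitude at least $\kappa|x-x^*|^\beta$. So $f$ is convex and satisfies (1) for large $T$.

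The oracle adds independent $N(0,T)$ noise to slopes and $N(0,T/s^2)$ noise to values. For fixed $\beta$, replacing the values by pure noise changes the transcript by $O(s)$ in total variation. This vanishes as $T\to\infty$, and errors are at most $D_0$, so we may ignore the values.

Let $P^a$ be the joint law of $x^*$ and the run when the mean response inside $I_J$ is multiplied by $a$. The true law is $P^1$. Put $u_0=0$ and $u_{j+1}=u_j+0.095e^{-0.2(J-j)}$, so that $u_J>0.4$. We claim that
$$P^{1/2}(x_t\in I_j)=o(1)\quad\text{uniformly over }1\le t\le u_jT.\tag{4}$$

For $j=0$ there is nothing to prove. Assume (4) for some $j<J$, and let $t\le u_{j+1}T$. Let $Q$ be the law in which the mean response is set to zero throughout $I_j$. Under $Q$ the run depends on $x^*$ only through $I_j$, so $Q(x_t\in I_{j+1})\le1/m$.

Let $n$ count the queries in $I_j$ before time $t$. Under $P^{1/2}$, the log-likelihood ratio of $P^{1/2}$ to $Q$ for the first $t-1$ responses is at most $s_j^2n/(2T)+W$, where $W$ is a martingale with $\mathbb EW^2\le s_j^2=O(1/\beta)$. By the induction hypothesis and Markov's inequality, $n/T\le u_{j+1}-u_j+o(1)$ with probability $1-o(1)$.

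By (3) and Chebyshev's inequality, the log-likelihood ratio is then at most $0.098/\beta$ with probability $1-o(1)$. Hence $P^{1/2}(x_t\in I_{j+1})\le e^{0.098/\beta}/m+o(1)=o(1)$, which proves (4).

Let $N$ be the total number of queries in $I_J$. By (4), $\mathbb E^{1/2}N\le(0.6+o(1))T$. Completing the square in the Gaussian densities and applying Jensen's inequality,
$$\int\sqrt{dP^1dP^0}=\mathbb E^{1/2}\exp\Big(-\frac{s_J^2N}{8T}\Big)\ge e^{-(0.15+o(1))/\beta}.$$

Put $Y=|\hat x_T-x^*|+D_Je^{-1/\beta}$. Under $P^0$, given $I_J$ and the run, $x^*$ is uniform on $I_J$. Therefore
$$\mathbb E^0[1/Y]\le\frac2{D_J}\log(1+e^{1/\beta})\le\frac4{\beta D_J}.$$
By Cauchy–Schwarz, $\big(\int\sqrt{dP^1dP^0}\big)^2\le\mathbb E^1[Y]\,\mathbb E^0[1/Y]$. It follows that
$$\mathbb E^1|\hat x_T-x^*|\ge D_Je^{-(0.3+o(1))/\beta}\ge r_{\rm pt}\exp\Big(\frac{\frac12\log2-0.3-o(1)}{\beta}\Big).$$
Since $\frac12\log2-0.3>0.046$, this proves the claim for $\rho_T^*$. For $\epsilon_T^*$, note that $\epsilon_T^*\ge(\rho_T^*)^\kappa$ by Jensen's inequality, and that $r_{\rm fn}/r_{\rm pt}=\kappa^{1/(2\beta)}\le\sqrt e$. ∎

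## 4 Upper bounds using preconditioned epochs

**Theorem 3.** *Fix a regime and $\zeta>0$. Suppose that $\kappa\ge2$, or that $\tau$ is sufficiently small in terms of $\zeta,\kappa,L,\sigma$. Then $\limsup\rho_T^*\le r_{\rm pt}+\zeta$ and $\limsup\epsilon_T^*\le r_{\rm fn}^\kappa+\zeta$.*

The method occasionally measures a subgradient accurately, and shortens later steps in that direction. In regime (L) this removes $L^2$ from the effective variance. The rank-one update and its determinant bound come from the online Newton step [HAK07], and truncation of gradients follows [NNTJ19]. Each epoch restarts from a particular mixture of its last and average iterates, which lets us discard the preconditioner without losing a constant.

Let $b=\lceil\sqrt T\rceil$. Let $q=d^{1/2}T^{-3/4}$ in regime (L), and $q=0$ in regime (H). In regime (L),
$$q\sqrt T\to0,\qquad qT/d\to\infty.\tag{5}$$
The truncation level $\theta>0$ is a constant chosen later.

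> **Epoch$(K,z,w,h)$.** Set $n=\lceil wT\rceil$, $\eta=wh/n$, $x_1=z$ and $H_0=I$. For $t=1,\dots,n$:
>
> 1. Draw $\chi_t\sim\text{Bernoulli}(q)$. If $\chi_t=0$, put $H_t=H_{t-1}$. Otherwise *probe*: average $b$ fresh gradients at $x_t$, divide by $L\sqrt T$, and project onto the unit ball to get $y_t$. Put $H_t=H_{t-1}+y_ty_t^\top$.
> 2. Query a fresh gradient $\hat g_t$ at $x_t$, and put $\tilde g_t=\hat g_t\mathbf 1\{\|\hat g_t\|\le\theta T\}$.
> 3. Let $x_{t+1}$ be the projection of $x_t-\eta H_t^{-1}\tilde g_t$ onto $K$ in the norm $\|x\|_{H_t}=(x^\top H_tx)^{1/2}$.
>
> Return $x_{n+1}$ and $\bar x=\frac1n\sum_{t\le n}x_t$.

> **Algorithm 1** (parameters $\alpha>0$ and $r_1>\dots>r_J>0$).
>
> 1. Obtain $z_1$ from Lemma 3 using at most $\alpha T$ queries. Put $K=\{x\in S:\|x-z_1\|\le r_1\}$.
> 2. For $j=1,\dots,J-1$, set
> $$h_j=r_{j+1}^\kappa,\qquad w_j=(r_j^2-r_{j+1}^2)/h_j^2,\qquad c_j=\kappa w_jh_jr_{j+1}^{\kappa-2}.$$
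> Run Epoch$(K,z_j,w_j,h_j)$ and put $z_{j+1}=(x_{n+1}+c_j\bar x)/(1+c_j)$.
> 3. For the point-error, output $z_J$. For the function-error, output the average $\bar x$ of Epoch$(K,z_J,r_J^{-2\beta},r_J^\kappa)$.

### 4.1 Proof of Theorem 3

We begin with a warm start that has the right order but a poor constant. Its proof is in the Appendix.

**Lemma 3.** *For every $\alpha\in(0,1)$ and all large $T$, some method uses at most $\alpha T$ queries and returns $z_1$ with $\mathbb E\,\Delta(z_1)^2\le C_1$. The constant $C_1$ depends only on $\alpha,\kappa,L,\sigma$.*

**Lemma 4.** *Let $K\subset S$ be compact and convex with diameter at most $D$. Let $z\in K$, and let $u$ minimize $f$ on $K$. The outputs of Epoch$(K,z,w,h)$ satisfy*
$$\|x_{n+1}-u\|^2+2wh\,\big(f(\bar x)-f(u)\big)\le\|z-u\|^2+wh^2+Z,$$
*where*
$$\mathbb EZ\le C\tau/\theta+o(1),\qquad \mathbb EZ_+\le C(\tau/\theta+\tau+\theta)+o(1).$$
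*Here $C$ depends only on $w,h,D,L,\sigma$. The $o(1)$ terms are uniform in $K$, $z$, $f$ and the oracle as $T\to\infty$.*

*Proof.* Write $g_t=g(x_t)$, $G^2=L^2+\sigma^2$, and $\mathbb E_t$ for expectation given the history before round $t$. Projection is nonexpansive and $H_t\succeq H_{t-1}\succeq I$, so
$$\|x_{t+1}-u\|_{H_t}^2\le\|x_t-u\|_{H_{t-1}}^2+\chi_t\langle y_t,x_t-u\rangle^2-2\eta\langle\tilde g_t,x_t-u\rangle+\eta^2\|\tilde g_t\|^2_{H_{t-1}^{-1}} .$$
Let $R=\eta\sum_t\langle g_t,x_t-u\rangle$. Its terms are nonnegative, and $R\ge wh(f(\bar x)-f(u))$ by convexity. Summing over $t$,
$$\|x_{n+1}-u\|^2+2R\le\|z-u\|^2+A+B+V,\tag{6}$$
where
$$A=\sum_t\chi_t\langle y_t,x_t-u\rangle^2,\qquad B=2\eta\sum_t\langle g_t-\tilde g_t,x_t-u\rangle,\qquad V=\eta^2\sum_t\|\tilde g_t\|_{H_{t-1}^{-1}}^2 .$$
We use $\eta n=wh$ and $\eta\le h/T$ throughout.

*The term $B$.* Truncation occurs with conditional probability $\pi_t\le G^2/(\theta^2T)$. For a unit vector $a$ determined before round $t$,
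$$|\mathbb E_t\langle g_t-\tilde g_t,a\rangle|\le L\sqrt T\pi_t+\tau\sqrt{T\pi_t}\le\tau G/\theta+o(1),$$
$$\mathbb E_t\langle g_t-\tilde g_t,a\rangle^2\le\tau^2T+L^2T\pi_t .$$
So $B$ is the sum of a term of size at most $C\tau/\theta+o(1)$ and a martingale with second moment at most $C\tau^2+o(1)$.

*The term $V$.* We have $\mathbb E_t\|\tilde g_t\|^2_{H_{t-1}^{-1}}\le\sigma^2T+\|g_t\|^2_{H_{t-1}^{-1}}$. Hence
$$V\le wh^2\sigma^2+U+V',\qquad U=\eta^2\sum_t\|g_t\|_{H_{t-1}^{-1}}^2,$$
where $V'$ is a martingale with $\mathbb E(V')^2\le\eta^4n(\theta T)^2G^2T\le C\theta^2$.

In regime (H) we have $A=0$, $U\le wh^2L^2$ and $\sigma^2+L^2=1$, so the lemma holds with $Z=B+V'$. In regime (L) we have $\sigma=1$, and we take $Z=B+V'+U+A$. It remains to show that $\mathbb EU$ and $\mathbb EA$ tend to zero in that regime.

*The term $U$.* Put $\bar y_t=g_t/(L\sqrt T)$. A probe has mean squared error $\mathbb E\|y_t-\bar y_t\|^2\le1/(L^2b)$. Since $x\le2\log(1+x)$ on $[0,1]$,
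$$\sum_t\chi_t\|y_t\|^2_{H_{t-1}^{-1}}\le2\log\det H_n\le2d\log\Big(1+\frac1d\sum_t\chi_t\Big).$$
Each $\chi_t$ is independent of the past. With Jensen's inequality this gives
$$q\,\mathbb E\sum_t\|\bar y_t\|^2_{H_{t-1}^{-1}}\le4d\log(1+qn/d)+\frac{2qn}{L^2b}.$$
By (5),
$$\mathbb EU\le C\Big(\frac d{qT}\log(1+qn/d)+\frac1b\Big)\to0 .$$

*The term $A$.* Since $0\le\langle\bar y_t,x_t-u\rangle\le D$,
$$\mathbb EA\le2qD\,\mathbb E\sum_t\langle\bar y_t,x_t-u\rangle+\frac{2qnD^2}{L^2b}\le Cq\sqrt T\,(\mathbb ER+1).$$
Taking expectations in (6) and using (5) gives $(2-o(1))\,\mathbb ER=O(1)$. Hence $\mathbb EA\to0$. ∎

**Lemma 5.** *If $\kappa\ge2$, put $\iota=\tau/\theta$. If $\kappa<2$, take $\theta=\sqrt\tau$ and put $\iota=\sqrt\tau$. Conditionally on any $z_1$ for which $x^*\in K$,*
$$\mathbb E\|z_J-x^*\|^2\le r_J^2+C\iota+o(1),$$
*where $C$ depends only on $\kappa,L,\sigma$ and the radii.*

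*Proof.* Let $\rho_j=\|z_j-x^*\|$, so that $\rho_1\le r_1$. In epoch $j$ write $r=r_{j+1}$, $a=\|x_{n+1}-x^*\|$ and $\bar a=\|\bar x-x^*\|$. The parameters satisfy $r_j^2+w_jh_j^2=r^2+2w_jh_jr^\kappa$. Lemma 4 and the growth condition therefore give
$$(a^2-r^2)+2w_jh_j(\bar a^\kappa-r^\kappa)\le\rho_j^2-r_j^2+Z.\tag{7}$$

Suppose $\kappa\ge2$. Then $\bar a^\kappa-r^\kappa\ge\frac\kappa2r^{\kappa-2}(\bar a^2-r^2)$. The left side of (7) is thus at least
$$(a^2-r^2)+c_j(\bar a^2-r^2)\ge(1+c_j)(\rho_{j+1}^2-r^2).$$
Take expectations and use induction on $j$.

Suppose $\kappa<2$. The tangents of $x^2$ and $x^\kappa$ at $r$ show that the left side of (7) is at least
$$2r\big[(a-r)+c_j(\bar a-r)\big]\ge2r(1+c_j)(\rho_{j+1}-r).$$
Since $\rho_{j+1}\le2r_1$, it follows that
$$(\rho_{j+1}^2-r_{j+1}^2)_+\le\frac{3r_1}{2r_J}\big[(\rho_j^2-r_j^2)_++Z_+\big].$$
As $\tau\le1$, Lemma 4 gives $\mathbb EZ_+\le C\sqrt\tau+o(1)$. The number of epochs does not depend on $T$ or $\tau$, so induction completes the proof. ∎

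**The error.** If $x^*\in K$, Lemma 5 bounds the point-error. For the function-error, the last epoch has $wh^2=r_J^2$ and $wh=r_J^{2-\kappa}$. Lemmas 4 and 5 then give
$$\mathbb E\,\Delta(\bar x)\le r_J^\kappa+C\iota+o(1).$$

If $x^*\notin K$, then $\Delta(z_1)>r_1^\kappa$. By Lemma 3 this event has probability at most $C_1r_1^{-2\kappa}$. On it the point-error is at most $2\|z_1-x^*\|$, which contributes at most $2C_1r_1^{1-2\kappa}$ to the expectation.

For the function-error on this event, apply Lemma 4 to the last epoch, using $f(u)\le f(z_1)$ and $\|z_J-u\|\le2r_1$. The contribution is at most
$$C_1r_1^{-\kappa}+C_1r_1^{-2\kappa}\cdot\frac{5r_1^2}{2r_J^{2-\kappa}}+C\iota+o(1).$$
Because $\kappa>1$, all terms containing $C_1$ tend to zero as $r_1\to\infty$.

**The parameters.** We choose them in the following order.

1. Take $r_J$ slightly above $r_{\rm pt}$ for the point-error, or slightly above $r_{\rm fn}$ for the function-error.
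2. By (2), the quantity $\mathsf t(r_J)$, respectively $\mathsf t(r_J)+r_J^{-2\beta}$, is less than $1$. Define $\alpha$ so that it equals $1-3\alpha$.
3. Take $r_1$ so large that the terms containing $C_1$ total less than $\zeta/3$.
4. Take the partition so fine that $\sum_{j<J}w_j\le\mathsf t(r_J)+\alpha$.
5. Make $C\iota$ small. If $\kappa\ge2$, do this by taking $\theta$ large. Otherwise use the assumption that $\tau$ is small.

**The budget.** Apart from probes, the method uses at most $(1-\alpha)T+J$ queries. In regime (L), Chernoff's inequality shows that there are at most $2qT$ probes, except with probability $e^{-\Omega(T^{1/4})}$. That many probes cost $2qTb=o(T)$ queries.

If the budget runs out, we stop and return any point of $S$. Both errors are always bounded by a polynomial in $T$, so this changes their expectations by $o(1)$. Theorem 3 follows. ∎

Theorems 2 and 3 give parts (a) and (b) of Theorem 1, with the finiteness in (b) supplied by Lemma 3. Part (c) was proved in Section 3.2.

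## 5 Discussion and future work

The exponent of $T$ depends only on the growth of $f$ near its minimizer. The leading constant also depends on the dimension. The Lipschitz constant does not enter it in regime (L), and counts as additional noise in regime (H). For $\kappa$ near $1$, the constant further depends on how the noise is distributed across directions.

Several cases remain open. The proof of Theorem 3 does not use $d\to\infty$, so its bound with $v=\sigma^2$ holds in every fixed dimension, but we do not determine the optimal constant there. We do not locate the transition between the regimes, which lies between $d\approx\sqrt T$ and $d\approx T\log T$. For $\tau=\sigma$ in regime (L), the formulas hold when $\kappa\ge2$ and fail when $\kappa$ is near $1$, and we do not know the threshold. Finally, our method uses $\kappa$ and $\lambda$, and our results do not address the zeroth-order bounds of [RS13].

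## Appendix

### Section 4

*Proof of Lemma 3.* We combine the restarts of [HK11, RS13] with truncation. Put $\Gamma^2=(L^2+\sigma^2)T$.

*One stage.* Fix a centre $y\in S$, a radius $R$, a length $n$ and a number $m\ge1$. Let $K=\{x\in S:\|x-y\|\le R\}$. Starting from $y$, run $n$ steps of Euclidean projected gradient descent on $K$ with step $\eta=R/(\Gamma\sqrt n)$. Use the truncated gradients $\tilde g_t=\hat g_t\mathbf 1\{\|\hat g_t\|\le M\}$, where $M=\Gamma\sqrt{n/m}$.

Let $\bar x$ be the average query, and let $u$ minimize $f$ on $K$. Put $X=f(\bar x)-f(u)$ and $\omega=R\Gamma\sqrt{m/n}$. Telescoping squared distances gives
$$nX\le\frac{R^2}{2\eta}+\sum_tY_t,\qquad Y_t=\frac\eta2\|\tilde g_t\|^2+\langle g_t-\tilde g_t,x_t-u\rangle .$$
Here $R^2/(2\eta)\le n\omega/2$, and $\mathbb E_tY_t\le\eta\Gamma^2/2+2R\Gamma^2/M\le5\omega/2$.

Since $\eta M\le R$, the part of $Y_t$ that depends on $\tilde g_t$ has magnitude at most $3R\|\tilde g_t\|\le3RM$. Using $e^x\le1+x+x^2$ on $[-1,1]$,
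$$\mathbb E_t\exp\Big(\frac{Y_t}{3RM}\Big)\le\exp\Big(\frac{\mathbb E_tY_t}{3RM}+\frac mn\Big).$$
As $n\omega=mRM$, this gives $\mathbb E\exp(mX/(3\omega))\le e^{2m}$. Hence
$$\mathbb P(X>9a\omega)\le e^{-am}\quad\text{for all }a\ge1.\tag{8}$$

*The restarts.* By (1), $\Delta\le(L\sqrt T)^{\kappa/\beta}$ on $S$. For a constant $\epsilon>0$, put $\epsilon_i=2^i\epsilon$. Let $I=O(\log T)$ be the least nonnegative integer with $\epsilon_{I+1}\ge(L\sqrt T)^{\kappa/\beta}$.

Starting anywhere in $S$, run stages $i=I,I-1,\dots,0$, each centred at the previous output, with
$$R_i=\epsilon_{i+1}^{1/\kappa},\qquad m_i=2(i+1),\qquad n_i=\lceil81m_i\Gamma^2R_i^2/\epsilon_i^2\rceil .$$
The total cost is at most $CT\epsilon^{-2\beta/\kappa}+I+1$. This is at most $\alpha T$ when $\epsilon$ is a large enough constant and $T$ is large.

Let $X_i$ be the value of $X$ in stage $i$, and let $z_1$ be the final output. If $X_i\le\epsilon_i$ for all $i$, then every ball contains $x^*$, and $\Delta(z_1)\le\epsilon$.

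Otherwise let $i^*$ be the largest index with $X_{i^*}>\epsilon_{i^*}$. The ball of that stage contains $x^*$, and each later stage $i$ raises $f$ by at most $X_i$. So $\Delta(z_1)\le\sum_{i\le i^*}X_i$. Since $\sum_{i<i^*}\epsilon_i\le\epsilon_{i^*}<X_{i^*}$, in both cases
$$\Delta(z_1)\le\epsilon+2\sum_iX_i\mathbf 1\{X_i>\epsilon_i\}.$$
By (8), the $i$th summand has $L^2$ norm at most $2\epsilon_ie^{-m_i/2}\le\epsilon(2/e)^i$. These bounds are summable, and Minkowski's inequality completes the proof. ∎
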